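# Solving random equations with adversarial right-hand sides

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $F:\mathbb R^d\to\mathbb R^n$ be a random map whose coordinates are i.i.d. rotationally invariant analytic Gaussian processes vanishing at the origin, and let $n/d\to\alpha\in(0,1)$. The system $F(x)=y$, $\|x\|=1$, has been studied for a random vector of labels $y$. We ask what changes when $y$ is chosen by an adversary who knows $F$.

First, we show that if $F$ has no linear term, the adversary gains nothing. Below the threshold for fitting random labels approximately, with high probability every label vector of the same or smaller norm can be fitted exactly. If $F$ has a linear term, the two thresholds differ for all sufficiently large label variances.

We then allow the right-hand side to be any continuous function of $x$. Again assuming no linear term, we determine the limiting uniform distance from $F$ to the continuous maps with no zero on the sphere. It is given by an ordinary differential equation driven by a bulk quantile of the Hessian spectrum. As a consequence, for homogeneous equations of large degree there is a wide regime in which all labels can be fitted, but no rule that is continuous in the labels fits them all, even approximately.

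## 1 Introduction

A model with parameters $x$, evaluated on $n$ data points, defines a map $x\mapsto F(x)\in\mathbb R^n$. It interpolates the labels $y$ when $y$ lies in the image of this map. Its capacity can be measured in two ways: by asking that it fit *random* labels, as in the experiments of [ZBH+21], or by asking that it fit *all* labels. The answers are usually different. Halfspaces through the origin in $\mathbb R^d$ fit random binary labels up to $n\approx2d$, and all binary labels only up to $n=d$ [Cov65].

We compare the two notions in the nonlinear random equations model of Montanari and Subag [MS23], see also [Urb23]. The coordinates of $F$ are centered Gaussian processes with
$$\mathbb E[F_i(x)F_j(x')]=\delta_{ij}\,\xi(\langle x,x'\rangle),\qquad \xi(t)=\sum_{k\ge1}\xi_kt^k .$$
Here $\xi_k\geq0$, $\xi\not\equiv0$, and $\xi(1+\varepsilon)<\infty$ for some $\varepsilon>0$. We keep the constant term on the right-hand side, so the problem reads
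$$\text{Find } x\in\mathbb S^{d-1}\text{ such that }F(x)=y .\tag{1}$$
The choice $y=rg$, with $g\sim\mathsf N(0,I_n)$ independent of $F$, is the model of [MS23] with covariance $r^2+\xi$.

For such labels, [MS23] bounds the satisfiability threshold and analyzes a Hessian descent algorithm. The threshold for Lipschitz algorithms is established in [MS26]. The volume of the solution set is studied in [Sub23], its average Euler characteristic in [KD24], and the computation of solutions of homogeneous systems in [MS24]. All these works concern one right-hand side, independent of $F$. They leave the following questions open.

**Q1** How much larger is the training error for the worst labels than for random labels of the same norm?

**Q2** When does $F(\mathbb S^{d-1})$ contain the whole ball of radius $r\sqrt n$?

**Q3** When does $F(x)=y(x)$ have a solution for every continuous $y(\cdot)$ with values in that ball?

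Question Q3 asks for the best constant in a real analogue of Rouché's theorem. It measures how much misspecification of the equations can be tolerated.

Define the training error
$$\mathsf{err}(y):=\frac1{\sqrt n}\min_{x\in\mathbb S^{d-1}}\|F(x)-y\|,$$
and, with $n=\lfloor\alpha d\rfloor$ and $\sup\emptyset=0$, the thresholds
$$\begin{aligned}\alpha_{\rm SAT}(r)&:=\sup\{\alpha\in(0,1):\ \mathsf{err}(rg)\to0\text{ in probability}\},\\ \alpha_{\rm ALL}(r)&:=\sup\{\alpha\in(0,1):\ \mathbb P(\mathsf B^n(r\sqrt n)\subseteq F(\mathbb S^{d-1}))\to1\}.\end{aligned}$$
Clearly $\alpha_{\rm ALL}\le\alpha_{\rm SAT}$. We obtain the following results.

**Training error.** If $\xi'(0)=0$, the largest training error over $\mathsf B^n(r\sqrt n)$ equals that of random labels, up to a vanishing term. This holds for every $\alpha>0$, including the unsatisfiable phase.

**Exact solutions.** If $\xi'(0)=0$, then $\alpha_{\rm ALL}(r)=\alpha_{\rm SAT}(r)$ for every $r$. The proof neither uses nor determines the value of $\alpha_{\rm SAT}$.

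**Linear terms.** If $\xi'(0)>0$, then $\alpha_{\rm ALL}(r)<\alpha_{\rm SAT}(r)$ for all large $r$. Hence the two thresholds agree for all $r$ exactly when there is no linear term.

**Labels that depend on the unknown.** If $\xi'(0)=0$ and $\alpha<1$, then Q3 has a sharp threshold $r=\rho_*(\alpha,\xi)>0$, which we compute. Beyond it, any rule that selects $x$ continuously in $y$ has worst-case training error at least $r-\rho_*-o_P(1)$.

The proofs build on several earlier ideas. For Q1 we adapt Chatterjee's proof of disorder chaos and multiple valleys [Cha09] to the non-Gaussian energy $\|F(x)-y\|^2/2$. We combine it with Subag's observation that averages over nearly orthogonal points concentrate strongly [Sub18]. Huang and Sellke used orthogonal near-optima to prove superexponential lower tails for the ground state of a spherical spin glass without external field [HS23]. Their construction goes through the Parisi formula, and we do not need an analogue of it.

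For Q3, the link between robust solvability and extension of maps into spheres is that of Franek and Krčál [FK15]. Our upper bound follows the Morse-theoretic scheme of Andreotti and Frankel [AF59]. Our lower bound runs the algorithm of [Sub21, MS23] on a continuous family of points.

The first three results are stated in Section 2 and the last in Section 3. Proofs are in the appendices.

### Definitions and notations

We realize $F_i(x)=\sum_k\sqrt{\xi_k}\langle G_i^{(k)},x^{\otimes k}\rangle$, where the tensors $G^{(k)}_i$ have i.i.d. standard normal entries. In short, $F(x)=G\Phi(x)$ with $\langle\Phi(x),\Phi(x')\rangle=\xi(\langle x,x'\rangle)$. For a unit vector $v\in\mathbb R^n$ we set
$$A(x):=\frac{DF(x)}{\sqrt d},\qquad W(x,v):=\frac1{\sqrt d}\sum_{i\le n}v_i\nabla^2F_i(x).$$

The closed ball of radius $s$ in $\mathbb R^n$ is $\mathsf B^n(s)$. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. We write whp for "with probability tending to one". Unless noted, constants $c,C$ may depend on fixed parameters but not on $d$.

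For $a,b\ge0$, let $\mu_{a,b}$ be the limiting spectral distribution of
$$\frac a{\sqrt d}W_0+\frac bdZ^{\mathsf T}Z .\tag{2}$$
Here $W_0$ is a $d\times d$ GOE matrix with off-diagonal variance one, and $Z$ is an independent $n\times d$ standard Gaussian matrix. Thus $\mu_{a,b}$ is the free convolution of a semicircle law and a Marchenko–Pastur law.

## 2 Adversarial labels

### 2.1 Training error

For deterministic $y$ of norm $r\sqrt n$, the mean $\bar{\mathsf e}(r)=\bar{\mathsf e}_{n,d}(r):=\mathbb E\,\mathsf{err}(y)$ does not depend on the direction of $y$. Gaussian concentration gives
$$\mathbb P\big(|\mathsf{err}(y)-\bar{\mathsf e}(r)|\ge s\big)\le2e^{-ns^2/2\xi(1)}.\tag{3}$$
Since $\mathsf{err}$ is $n^{-1/2}$-Lipschitz in $y$, we have $\mathsf{err}(rg)=\bar{\mathsf e}(r)+o_P(1)$. The bound (3) is too weak for a union bound over labels.

**Theorem 1.** *Assume $\xi'(0)=0$ and $n/d\to\alpha\in(0,\infty)$. For all $r\ge0$ and $\varepsilon>0$ there is $c>0$ such that, for large $d$,*
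$$\mathbb P\Big(\max_{\|y\|\le r\sqrt n}\mathsf{err}(y)\ge\bar{\mathsf e}(r)+\varepsilon\Big)\le\exp(-d^{1+c}).$$
*In particular, $\max_{\|y\|\le r\sqrt n}\mathsf{err}(y)-\mathsf{err}(rg)\to0$ in probability.*

*Proof technique.* Without a linear term, slightly resampling $F$ moves a near-minimizer to an almost orthogonal one. This produces $d^c$ almost orthogonal near-minimizers for each fixed $y$. Spoiling all of them is superexponentially unlikely. See Appendix B.

**Remark 2.1.** The bound also survives a union bound over all subsets of $n$ equations from a pool of size $d^C$. The adversary may therefore select the data as well as the labels.

### 2.2 Exact solutions

**Theorem 2.** *Assume $\xi'(0)=0$, $n/d\to\alpha\in(0,1)$ and $\bar{\mathsf e}_{n,d}(r)\to0$. Let $m/d\to\alpha'\in(0,\alpha)$, and let $\tilde F:\mathbb R^d\to\mathbb R^m$ have the same covariance $\xi$. Then, for some $c>0$, whp*
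$$\mathsf B^m\big((r+c)\sqrt m\big)\subseteq\tilde F(\mathbb S^{d-1}).$$
*In particular, $\alpha_{\rm ALL}(r)=\alpha_{\rm SAT}(r)$ for all $r\geq 0$.*

The proof is in Appendix C.

Our running example is $\xi(t)=t^p$. The second moment bound of [MS23, Theorem 1 and Eq. (12)] shows that $\alpha_{\rm SAT}(\sqrt{\gamma\log p})\ge1/\gamma-o_p(1)$ for each $\gamma>1$. By Theorem 2, for fixed $\gamma<1/\alpha$ and $p$ large, whp *every* $y$ with $\|y\|^2\le\gamma n\log p$ is interpolated exactly. By comparison, the Hessian descent threshold for random labels satisfies $r^2\le4/\alpha$ [MS23, Eq. (46)].

### 2.3 Linear terms

**Theorem 3.** *If $\xi'(0)>0$, then $\alpha_{\rm ALL}(r)<\alpha_{\rm SAT}(r)$ for all sufficiently large $r$.*

The adversary aligns $y$ with the least singular direction of the linear part of $F$, see Appendix D. For $\xi(t)=t$ the image of the sphere is a solid ellipsoid, and the thresholds are $\alpha_{\rm ALL}=(1+r)^{-2}$ and $\alpha_{\rm SAT}=(1+r^2)^{-1}$.

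## 3 Labels that depend on the unknown

Define the *robustness radius*
$$\rho(F):=\inf\Big\{\max_x\frac{\|y(x)\|}{\sqrt n}:\ y\in C(\mathbb S^{d-1};\mathbb R^n),\ \ F(x)\ne y(x)\text{ for all }x\in\mathbb S^{d-1}\Big\}.$$
For $\theta\ge0$, let
$$\zeta(\theta):=\sup\{z:\ \mu_{1,\theta}([z,\infty))\ge\alpha\}$$
be the upper $\alpha$-quantile of $\mu_{1,\theta}$.

**Theorem 4.** *Assume $\xi'(0)=0$ and $n/d\to\alpha\in(0,1)$. There is a unique continuous function $\ell$ on $[0,1]$ that is positive and differentiable on $(0,1]$ and solves*
$$\ell'(t)=\frac12\sqrt{\xi''(t)}\;\zeta\Big(\frac{\xi'(t)}{\ell(t)\sqrt{\xi''(t)}}\Big),\qquad\ell(0)=0 .\tag{4}$$
*Further, in probability,*
$$\rho(F)\longrightarrow\rho_*(\alpha,\xi):=\ell(1)/\sqrt\alpha ,$$
*and*
$$\frac{\zeta(0)}2\int_0^1\sqrt{\xi''(t)}\,dt\ \le\ \sqrt\alpha\,\rho_*\ \le\ \sqrt{1-\alpha}\int_0^1\sqrt{\xi''(t)}\,dt .\tag{5}$$

*Proof technique.* A solution is forced by an $(n-1)$-sphere on which $\|F\|$ is large and $F/\|F\|$ has nonzero degree. We grow such a sphere from near the origin by Hessian ascent. Moving all its points continuously requires $n$ ascent directions at each point, so the speed is set by the $n$-th eigenvalue of the Hessian.

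Above the resulting level there are too few ascent directions. The region where $\|F\|$ exceeds this level is then homotopy equivalent to a complex of dimension less than $n-1$, and all zeros can be removed. See Appendix E.

**Remark 3.1.** In the variable $u=\ell^2/2\alpha$, Eq. (4) is the Hessian descent equation of [MS23, Theorem 4], with the lower spectral edge replaced by the upper $\alpha$-quantile. Since $\zeta(0)\to2$ as $\alpha\to0$, Eq. (5) gives $\sqrt\alpha\rho_*\to\int_0^1\sqrt{\xi''}$. This is the energy reached by Subag's algorithm for a single spherical spin glass [Sub21].

For $\xi(t)=t^p$, $p\ge2$ (Kostlan systems), Eq. (4) is solved by a multiple of $t^{p/2}$. Substitution gives
$$\rho_*^2=\frac{p}{(p-1)\,\alpha\,\theta_p^2},\qquad\text{where }\theta_p\text{ is the unique solution of }\ \theta\,\zeta(\theta)=\frac p{p-1}.$$

**Corollary 3.1.** *Under the assumptions of Theorem 4, fix $r,\varepsilon>0$. Whp, every continuous map $\hat x:\mathsf B^n(r\sqrt n)\to\mathbb S^{d-1}$, possibly depending on $F$, satisfies*
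$$\max_{\|y\|\le r\sqrt n}\frac{\|F(\hat x(y))-y\|}{\sqrt n}\ge r-\rho_*-\varepsilon .$$

*Proof.* Suppose the left side equals $s<r-\rho(F)$. Choose a continuous $y(\cdot)$ of norm at most $(r-s)\sqrt n$ such that $F(x)=y(x)$ has no solution. The map $u\mapsto u-F(\hat x(u))+y(\hat x(u))$ sends $\mathsf B^n(r\sqrt n)$ to itself. By Brouwer's theorem it has a fixed point $u$, and then $\hat x(u)$ is a solution, a contradiction. Now apply Theorem 4. ∎

In the running example, (5) gives $\rho_*^2\le4(1-\alpha)/\alpha$ for all $p$. For $r^2=\gamma\log p$ with $\gamma<1/\alpha$ and $p$ large, all labels can be interpolated, yet every continuous rule has worst-case error at least $(1-o_p(1))\,r$. No bound on running time or on the modulus of continuity is assumed.

## 4 Discussion

Without a linear term, adversarial labels are no harder to fit than random ones, whereas a right-hand side that varies with $x$ has its own explicit threshold. We leave three questions open.

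(i) What are $\alpha_{\rm ALL}$ and the limit of $\rho(F)$ when $\xi'(0)>0$? Our proof of Theorem 4 needs the quantile to stay out of spectral gaps, and this fails near the origin when there is a linear term.

(ii) Is the bound of Corollary 3.1 attained?

(iii) Does Theorem 1 hold for two-layer networks with even activations?

## A Basic estimates

**Lemma A.1.** *Let $n=O(d)$ and $M:=1+d^{-1/2}\max_{j\le3}\max_{\|x\|\le1}\|D^jF(x)\|_{\rm op}$, with multilinear operator norms. There are $K,c>0$ such that $\mathbb P(M\ge K-1+s)\le e^{-cds^2}$ for all $s\ge0$. In particular, $M\le K$ whp.*

*Proof.* The derivatives are bounded by $\sum_kk^3\sqrt{\xi_k}\|G^{(k)}\|_{\rm op}$. By Sudakov–Fernique, $\mathbb E\|G^{(k)}\|_{\rm op}\le\sqrt n+k\sqrt d$. As $\xi_k$ decays geometrically, the sum has mean $O(\sqrt d)$ and is $O(1)$-Lipschitz in $G$. ∎

In the rest of this appendix $\alpha\in(0,1)$. Weyl's inequalities for (2) show that the quantiles of $\mu_{a,b}$ are Lipschitz in $(a,b)$ and nondecreasing in $b$, and that
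$$\mu_{a,b}\big([b(1-\sqrt\alpha)^2-2a,\infty)\big)\ge\alpha .\tag{6}$$
The compression of (2) to $\ker Z$ is a scaled GOE matrix of size $d-n$. Its spectrum fills $[-2a\sqrt{1-\alpha},2a\sqrt{1-\alpha}]$ according to the semicircle law. By interlacing, for $a>0$,
$$\mu_{a,b}\big((2a\sqrt{1-\alpha},\infty)\big)\le\alpha,\qquad\mu_{a,b}\big((-\infty,-a\sqrt{1-\alpha})\big)\ge\frac{1-\alpha}6 .\tag{7}$$

The next lemma is a bulk version of [MS23, Lemma F.3], based on the concentration argument of [GZ00].

**Lemma A.2.** *Fix $t_0\in(0,1)$ and $B>0$. The Lévy distance between the spectral distribution of $sW(x,v)+bA(x)^{\mathsf T}A(x)$ and $\mu_{s\sqrt{\xi''(t)},\,b\xi'(t)}$, where $t=\|x\|^2$, tends to zero in probability. The convergence is uniform over $x$ with $t\in[t_0,1]$, unit vectors $v$, $s\in\{0,1\}$ and $b\in[0,B]$.*

*Proof.* Fix $(x,v,s,b)$. Restricting to $x^\perp$ changes the spectral distribution function by $O(1/d)$. On $x^\perp$, the matrices $W$ and $A$ are independent and distributed as $\sqrt{\xi''(t)/d}\,W_0$ and $\sqrt{\xi'(t)/d}\,Z$ in dimension $d-1$ [MS23, Lemma 4.1].

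Let $f$ be bounded and Lipschitz. By Hoffman–Wielandt, $d^{-1}\operatorname{Tr}f(sW+bA^{\mathsf T}A)$ is a $(C/d)$-Lipschitz function of $(W_0,Z)$ on the set $\{\|A\|_{\rm op}\le K\}$. Extend it to the whole space with the same constant, and apply Gaussian concentration. The probability that $M\le K$ and the statistic is $\varepsilon$-far from its limit is then at most $e^{-cd^2}$ for large $d$.

On $\{M\le K\}$ the matrices are bounded and $C$-Lipschitz in $(x,v,b)$ in operator norm. It therefore suffices to consider finitely many $f$, $t$ and $b$, and a net of $e^{Cd}$ pairs $(x,v)$. A union bound concludes. ∎

**Lemma A.3.** *Assume $\xi'(0)=0$. There are $\sigma,c_0>0$ such that whp, for all $x$ with $1/4\le\|x\|^2\le1$:*

1. *all but $o(d)$ of the $n$ singular values of $A(x)$ are at least $\sigma$;*
2. *for every unit $v$ there is a unit $w\in\ker A(x)\cap x^\perp$ with $\langle w,W(x,v)w\rangle\le-4c_0$.*

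*Proof.* Point 1 follows from Lemma A.2 with $s=0$, and (6).

For point 2, put $a_0=\sqrt{(1-\alpha)\xi''(1/4)}$ and fix a large $b$. By (7) and Lemma A.2, $W+bA^{\mathsf T}A\preceq-3a_0/4$ on a subspace $V$ of dimension at least $(1-\alpha)d/7$. Unit vectors $w\in V$ satisfy $\langle w,Ww\rangle\le-3a_0/4$ and $\|Aw\|^2\le K/b$.

Losing $o(d)$ dimensions, we may assume that $V$ is orthogonal to the right singular vectors of $A$ with singular values in $(0,\sigma)$. Then $\operatorname{dist}(w,\ker A)\le\sqrt{K/b}/\sigma$. For $b$ large, the projection of $V$ onto $\ker A$ has dimension at least two, and $W\preceq-a_0/2$ on it. It contains a unit vector orthogonal to $x$. ∎

## B Disorder chaos: Proof of Theorem 1

**Lemma B.1.** *For any $\xi$ and $0\le r'<r$, we have $\bar{\mathsf e}(r')\le\bar{\mathsf e}(r)+\sqrt{\xi(1)/n}$.*

*Proof.* Let $x$ minimize $\|F(x)-r\sqrt ne_1\|$ and put $s=r'/r$. Replace $F_1$ by $sF_1+\sqrt{1-s^2}F_1'$, with $F_1'$ an independent copy. This preserves the law of $F$. For the label $r'\sqrt ne_1$, the first residual at $x$ is now $s(F_1(x)-r\sqrt n)+\sqrt{1-s^2}F'_1(x)$. The other residuals are unchanged, and $\mathbb E|F_1'(x)|\le\sqrt{\xi(1)}$. ∎

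Now assume $\xi'(0)=0$, so that $|\xi(q)|\le\xi(1)q^2$ on $[-1,1]$. Fix $\beta>0$ and $y\in\mathsf B^n(r\sqrt n)$. All constants below are uniform in $y$. Let $H(x)=\|F(x)-y\|^2/2$, and let $\pi_F(x)\propto e^{-\beta H(x)}$ be the Gibbs density with respect to the uniform probability measure on $\mathbb S^{d-1}$.

**Lemma B.2.** *Let $F,F'$ be jointly Gaussian copies with correlation $t$. Given these, draw $x\sim\pi_F$ and $x'\sim\pi_{F'}$ independently, and put $R=\langle x,x'\rangle$. There is $t_1\in(0,1)$ such that, for large $d$ and all $\gamma\in(0,1]$,*
$$\mathbb ER^2\le(16/d)^\gamma\quad\text{at }t=t_1^\gamma .$$

*Proof.* We may assume that $\xi$ is a polynomial, since the constants are uniform over truncations of $\xi$. For $\lambda\in[0,1/4]$ let $\psi(q)=e^{\lambda dq^2}$ and $\varphi(t,\lambda)=\mathbb E\psi(R)$.

We use the Gaussian identity $\frac d{dt}\mathbb E[f_1(G)f_2(G')]=\mathbb E\langle\nabla f_1(G),\nabla f_2(G')\rangle$, together with
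$$\nabla_G\pi_F(x)=-\beta\pi_F(x)\Big(\nabla_GH(x)-\int\nabla_GH\,d\pi_F\Big),\qquad\nabla_GH(x)=(F(x)-y)\Phi(x)^{\mathsf T}.$$
Draw $x^1,x^2\sim\pi_F$ and $x'^1,x'^2\sim\pi_{F'}$ independently, and put $R_{ab}=\langle x^a,x'^b\rangle$. Then
$$\begin{aligned}\partial_t\varphi&=\beta^2\sum_{a,b=1}^2(-1)^{a+b}\,\mathbb E\big[\psi(R_{11})\,\xi(R_{ab})\langle F(x^a)-y,F'(x'^b)-y\rangle\big]\\&\le Cd\sum_{a,b}\mathbb E\big[MM'\psi(R_{11})R_{ab}^2\big],\end{aligned}$$
where $M,M'$ are the bounds of Lemma A.1 for $F,F'$.

For a large constant $K'$, the event $MM'>K'$ contributes at most $1$, by Lemma A.1 and $\psi\le e^{d/4}$. On its complement we use
$$\psi(R_{11})R_{ab}^2\le\psi(R_{11})R_{11}^2+\psi(R_{ab})R_{ab}^2 .$$
Each $R_{ab}$ has the law of $R$. We obtain $\partial_t\varphi\le C_1\partial_\lambda\varphi+1$ for some $C_1\ge1$.

At $t=0$ the points $x,x'$ are independent and uniform, so $\varphi(0,1/4)\le\sqrt2$. Integrate along the line $\lambda=1/4-C_1t$ up to $t_1=1/(8C_1)$. This gives $\varphi(t_1,1/8)\le3$, whence $\mathbb ER^2\le16/d$ at $t=t_1$.

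Finally, $\mathbb ER^2=\mathbb E\langle T(G),T(G')\rangle$ with $T(G)=\int xx^{\mathsf T}d\pi_F$. The Hermite expansion of $T$ gives $\mathbb ER^2=\sum_ja_jt^j$ with $a_j\ge0$ and $\sum_j a_j\le1$. By Hölder's inequality, $\sum_ja_jt_1^{\gamma j}\le(\sum_ja_jt_1^j)^\gamma$. ∎

*Proof of Theorem 1.* Fix $y$ as above and write $e=\mathbb E\,\mathsf{err}(y)$, which is bounded uniformly in $d$.

*Step 1: Gibbs samples are near-minimizers.* A cap of Euclidean radius $\eta<1$ has measure at least $(\eta/3)^d$. Nonnegativity of relative entropy gives $\beta\int H\,d\pi_F\le-\log\int e^{-\beta H}$. Restricting the last integral to a cap around a minimizer,
$$\int\|F(x)-y\|\,d\pi_F\le\sqrt n\,\mathsf{err}(y)+\eta M\sqrt d+\sqrt{2d\log(3/\eta)/\beta}.$$
Choose $\eta$, and then $\beta$, so that the left side has mean at most $(e+\varepsilon)\sqrt n$.

*Step 2: many almost orthogonal near-minimizers.* Fix $\tau<1$ with $\tau^2=t_1^\gamma$, $\gamma\in(0,1]$, and $(1-\tau)r+\sqrt{(1-\tau^2)\xi(1)}\le\varepsilon$. Let $k=\lceil d^{\gamma/4}\rceil$. For $a\le k$ let $F^a=\tau F+\sqrt{1-\tau^2}\tilde F^a$, with independent copies $\tilde F^a$, and draw $x^a\sim\pi_{F^a}$ independently.

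We can also write $F=\tau F^a+\sqrt{1-\tau^2}\hat F^a$, where the copy $\hat F^a$ is independent of $(F^a,x^a)$. Hence
$$\mathbb E\,\frac1{k\sqrt n}\sum_{a\le k}\|F(x^a)-y\|\le e+2\varepsilon .\tag{8}$$
Distinct $F^a$ have correlation $\tau^2$. By Lemma B.2, $\mathbb E\sum_{a\ne b}\xi(\langle x^a,x^b\rangle)^2\le Ck^2d^{-\gamma}\to0$. So whp $(x^a)_{a\le k}$ belongs to the deterministic set
$$\mathcal T:=\big\{(z^a)\in(\mathbb S^{d-1})^k:\ \big\|\big(\xi(\langle z^a,z^b\rangle)\big)_{a,b}\big\|_{\rm op}\le2\xi(1)\big\}.$$

*Step 3: concentration.* Define
$$U(G):=\min_{(z^a)\in\mathcal T}\frac1{k\sqrt n}\sum_a\|F(z^a)-y\|\ \ge\ \mathsf{err}(y).$$
By (8) and Markov's inequality, $\mathbb P(U\le e+3\varepsilon)$ is bounded away from zero. For $(z^a)\in\mathcal T$ and any perturbation $\Delta$ of $G$, we have $\sum_a\|\Delta\Phi(z^a)\|^2\le2\xi(1)\|\Delta\|_F^2$. Thus $U$ is $\sqrt{2\xi(1)/kn}$-Lipschitz, and for large $d$
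$$\mathbb P(\mathsf{err}(y)\ge e+4\varepsilon)\le e^{-ckn}.$$

By Lemma B.1, $e\le\bar{\mathsf e}(r)+o(1)$. Take a union bound over an $\varepsilon\sqrt n$-net of $\mathsf B^n(r\sqrt n)$ with at most $(1+2r/\varepsilon)^n$ points, and rescale $\varepsilon$. ∎

## C Exact solutions: Proof of Theorem 2

We first show that a small residual can be removed by increasing the norm of $x$.

**Lemma C.1.** *On the event of Lemma A.3, the following holds for all $y\in\mathbb R^n$. If $1/4\le\|x\|^2\le q\le1$ and $\|F(x)-y\|\le c_0(q-\|x\|^2)\sqrt d$, then $F(x')=y$ for some $x'$ with $\|x'\|^2=q$.*

*Proof.* Let $L(z)=\|F(z)-y\|/\sqrt d$ and $\eta>0$. Choose $z$ of maximal norm in the nonempty compact set
$$\{z:\ 1/4\le\|z\|^2\le q,\ \ L(z)\le c_0(q-\|z\|^2)+\eta\}.$$
Suppose $\|z\|^2<q$. By maximality the constraint on $L$ is an equality, so $L(z)>0$. Apply Lemma A.3 with $v$ the direction of $F(z)-y$. Then $\|z+sw\|^2=\|z\|^2+s^2$ and $L(z+sw)\le L(z)-2c_0s^2+O(s^3)$. For small $s$ this contradicts maximality.

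So $\|z\|^2=q$ and $L(z)\le\eta$. Let $\eta\to0$ and use compactness. ∎

*Proof of Theorem 2.* We use the discarded equations to move a near-solution strictly inside the ball.

Fix $y$ of norm $r\sqrt n$, and let $x_*$ minimize $\|F(x)-y\|$ on the sphere. The residual is $o_P(\sqrt d)$. Let $P$ and $Q$ be the first $m$ and last $n-m$ rows of an independent Haar orthogonal matrix. Then $\tilde F=PF$ has the required law and is independent of $\tilde y=Py$. Also $\|\tilde y\|=(r+o_P(1))\sqrt m$.

Write $A=A(x_*)$. We claim that, for some $c_1>0$, whp $x_*$ is at distance at least $c_1$ from the row space of $PA$.

Let $A_\perp=A(I-x_*x_*^{\mathsf T})$. Let $V\subseteq\mathbb R^n$ be spanned by its left singular vectors with singular values below $\sigma$. By Lemma A.3, $\dim V=o(d)$. Since $Q$ is independent of $V$, whp $\|Qu\|\ge\kappa\|u\|$ for all $u\in V$, where $\kappa=\frac12\sqrt{1-\alpha'/\alpha}$.

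If the claim fails, some $v$ has $Qv=0$ and $\|A^{\mathsf T}v-x_*\|\le c_1$. Then $\|v\|\ge(1-c_1)/K$. Also $\|A_\perp^{\mathsf T}v\|\le c_1$, so $\operatorname{dist}(v,V)\le c_1/\sigma$. Therefore
$$0=\|Qv\|\ge\kappa\Big(\frac{1-c_1}K-\frac{c_1}\sigma\Big)-\frac{c_1}\sigma ,$$
which is false for small $c_1$. This proves the claim.

Hence there is a unit $w\in\ker PA$ with $\langle w,x_*\rangle\le-c_1$. For $0<s\le c_1$, the point $x=x_*+sw$ satisfies
$$\|x\|^2\le1-c_1s,\qquad\|\tilde F(x)-\tilde y\|\le(Ks^2+o_P(1))\sqrt d .$$
Fix $s$ small and set $q=1-c_1s/2$. Lemma C.1, applied to $\tilde F$, gives whp an exact solution of $\tilde F(x')=\tilde y$ with $\|x'\|^2=q$.

By rotational invariance and (3), the system $x\mapsto\tilde F(\sqrt q\,x)$ has $\bar{\mathsf e}_{m,d}(r)\to0$. Its covariance $\xi(q\,\cdot)$ has no linear term, so Theorem 1 applies to it. For small $c$, whp every label in $\mathsf B^m((r+c)\sqrt m)$ is therefore within $c_0(1-q)\sqrt d$ of $\tilde F(\sqrt q\,\mathbb S^{d-1})$. A second application of Lemma C.1 gives exact solutions on the unit sphere for all these labels. ∎

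## D Linear terms: Proof of Theorem 3

Write $F(x)=\sqrt{\xi_1}G^{(1)}x+F_\#(x)$ and $s_1=\sqrt{\xi_1}$. In this appendix $c,C$ depend only on $\xi$. For a unit vector $u$, put
$$E_d(s):=\mathbb E\max_{x\in\mathbb S^{d-1}}\Big\{s\langle u,x\rangle+\frac{F_{\#,1}(x)}{\sqrt d}\Big\},\qquad E:=\liminf_{d\to\infty}E_d(s_1)\ge s_1 .$$
The function $E_d$ is convex and $1$-Lipschitz, and does not depend on $u$. If the unit vector $v$ is a function of $G^{(1)}$, then concentration gives
$$d^{-1/2}\max_x\langle v,F(x)\rangle=E_d\big(s_1\|G^{(1)\mathsf T}v\|/\sqrt d\big)+o_P(1).\tag{9}$$

*All labels.* Take $u$ uniform and independent of $F_\#$. Rotate a maximizer of $F_{\#,1}$ by an angle $\tau$ towards $u$. As the maximizer is a critical point on the sphere,
$$E_d(s_1)\ge E_d(0)+s_1\sin\tau-C\tau^2-o(1).$$
For a small fixed $\tau$ and large $d$, this yields $E_d(s_1)\ge E_d(0)+c$. By convexity, $E_d(s_1(1-\sqrt\alpha))\le E_d(s_1)-c\sqrt\alpha$.

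Let $v$ be the left singular vector of $G^{(1)}$ for its least singular value, which is $(1-\sqrt\alpha+o_P(1))\sqrt d$. If $r\sqrt n\,v$ is attained whp, then (9) gives $r\sqrt\alpha\le E-c\sqrt\alpha$. Hence
$$\sqrt{\alpha_{\rm ALL}(r)}\le E/(r+c).\tag{10}$$

*Random labels.* Let $x_*$ maximize $F_1$ on the sphere. For $w\perp x_*$ with $\|w\|\le1/2$, put
$$x(w)=\sqrt{1-\|w\|^2}\,x_*+w,\qquad f(w)=d^{-1/2}(F_2,\dots,F_n)(x(w)).$$
These coordinates of $F$ are independent of $x_*$. So for small $\alpha$, whp, $\|f(0)\|\le C\sqrt\alpha$, the least singular value of $Df(0)$ is at least $\sqrt{\xi'(1)}/2$, and $Df$ is $C$-Lipschitz.

Let $Df(0)^+$ be the pseudoinverse. For small $\alpha$, the map $w\mapsto w-Df(0)^+f(w)$ is a contraction of a ball of radius $C\sqrt\alpha$ in the row space of $Df(0)$. Its fixed point satisfies $f(w)=0$. Since $x_*$ is a critical point of $F_1$ on the sphere, (9) gives $F_1(x(w))\ge(E-C\alpha-o_P(1))\sqrt d$.

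Suppose $r\sqrt\alpha+C\alpha<E$. Then whp $\mathsf{err}(s\sqrt ne_1)=0$ for some $s\in[r,2K/\sqrt\alpha]$. By (3) and Lipschitz continuity in $s$, the minimum of $\bar{\mathsf e}$ over this interval tends to zero. Lemma B.1 then gives $\bar{\mathsf e}(r)\to0$.

For large $r$, the choice $\sqrt\alpha=E/(r+c/2)$ meets these conditions. So $\sqrt{\alpha_{\rm SAT}(r)}\ge E/(r+c/2)$, and comparison with (10) concludes. ∎

## E Analysis of the robustness radius: Proof of Theorem 4

### E.1 Random matrix theory

The function $\zeta$ is Lipschitz and nondecreasing, and tends to infinity by (6). So $\theta\zeta(\theta)$ takes each positive value exactly once. Define $\theta_*$ by $\theta_*\zeta(\theta_*)=2$.

For large $\theta$, the support of $\mu_{1,\theta}$ has a gap with mass exactly $\alpha$ above it. In that case Lemma A.2 would not locate the $n$-th eigenvalue. The next two lemmas show that the solution of (4) never meets this gap.

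**Lemma E.1.** *For $0\le\theta\le\theta_*$ and $\varepsilon>0$,*
$$\mu_{1,\theta}\big((\zeta(\theta)-\varepsilon,\infty)\big)>\alpha>\mu_{1,\theta}\big([\zeta(\theta)+\varepsilon,\infty)\big).$$
*In particular, $\zeta(\theta)\le2\sqrt{1-\alpha}$.*

*Proof.* The second inequality holds by definition, and the last claim follows from the first inequality and (7). The case $\theta=0$ is clear.

If the first inequality fails, $(\zeta(\theta)-\varepsilon,\zeta(\theta))$ lies in a bounded gap of the support. It suffices to show that $\theta z>2$ for every $z$ in such a gap, since this forces $\theta>\theta_*$.

Let $S(z)=\int(z-\lambda)^{-1}\mu_{1,\theta}(d\lambda)$. Adding the $R$-transforms of the two laws [AGZ09] gives $z=1/S+S+\alpha\theta/(1-\theta S)$ for large $|z|$. After clearing denominators, this identity extends to the whole complement of the support. It shows that $S\ne0$ and $S\neq1/\theta$ there. So $\omega=1/S(z)$ satisfies
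$$z=J(\omega):=\omega+\frac1\omega+\frac{\alpha\theta\omega}{\omega-\theta}.$$
In a gap, $\omega$ is real and has positive derivative in $z$. Hence
$$J'(\omega)=1-\frac1{\omega^2}-\frac{\alpha\theta^2}{(\omega-\theta)^2}>0 .\tag{11}$$

If $\omega<0$, then $J'>0$ on all of $(-\infty,\omega]$. The real analytic function $1/J^{-1}$ agrees with $S$ near $-\infty$, so it continues $S$ across $(-\infty,z]$. By Stieltjes inversion there is no mass to the left of $z$, a contradiction. The case $\omega>\theta$ is excluded in the same way.

So $0<\omega<\theta$, and (11) forces $\omega>1$. By (11) again, $\alpha\theta^2<(1-\omega^{-2})(\theta-\omega)^2$, and so
$$\theta z>\theta\omega+\frac\theta\omega-\Big(\omega-\frac1\omega\Big)(\theta-\omega)=\frac{2\theta}\omega+\omega^2-1>2 .\qquad∎$$

For $t\in(0,1]$ define
$$\ell_-(t):=\frac{\xi'(t)}{\theta_*\sqrt{\xi''(t)}},\qquad\Gamma(t,s):=\frac12\sqrt{\xi''(t)}\;\zeta\Big(\frac{\xi'(t)}{(s\vee\ell_-(t))\sqrt{\xi''(t)}}\Big).$$
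The argument of $\zeta$ lies in $[0,\theta_*]$. The function $\Gamma$ is bounded, locally Lipschitz and nonincreasing in $s$. Also
$$\Gamma(t,s)=\sqrt{\xi''(t)}/\theta_*\quad\text{for }s\le\ell_-(t).\tag{12}$$

**Lemma E.2.** *Equation (4) has a unique positive solution. It satisfies $\ell\ge\ell_-$, $\ell'=\Gamma(t,\ell)$, and the bounds (5).*

*Proof.* Since $\xi'(0)=0$, we have $\xi'(t)\le t\xi''(t)$, and so $\ell_-(0+)=0$. Since $\xi'''\ge0$, we have $\ell_-'\le\sqrt{\xi''}/\theta_*$. By (12), the solution $\ell_\tau$ of $\ell'=\Gamma(t,\ell)$ started from $\ell_\tau(\tau)=\ell_-(\tau)$ stays above $\ell_-$.

The distance between two solutions is nonincreasing in $t$, and $\Gamma$ is bounded. Hence $\ell_\tau$ converges as $\tau\to0$ to a solution $\ell\ge\ell_-$ with $\ell(0)=0$. It solves (4). Uniqueness holds because the right side of (4) is nonincreasing in $\ell>0$. Finally, (5) follows from $\zeta(0)\le\zeta\le2\sqrt{1-\alpha}$ on $[0,\theta_*]$. ∎

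Fix $t_0\in(0,1)$ and $\varepsilon>0$. By compactness and weak continuity of $\theta\mapsto\mu_{1,\theta}$, the inequalities of Lemma E.1 hold with a margin uniform over $[0,\theta_*]$. Lemma A.2 therefore shows that whp
$$\Big|\lambda_j\Big(W(x,v)+\frac{A(x)^{\mathsf T}A(x)}{s\vee\ell_-(t)}\Big)-2\Gamma(t,s)\Big|\le\varepsilon\tag{13}$$
for all $x$ with $t=\|x\|^2\in[t_0,1]$, all unit $v$, all $s\ge0$ and all $|j-n|\le3$. We work on this event and on $\{M\le K\}$.

For any $y_0\in\mathbb R^n$, the function $L(x)=\|F(x)-y_0\|/\sqrt d$ is $K$-Lipschitz on the unit ball. Where $L>0$, with $v$ the direction of $F(x)-y_0$,
$$\nabla^2L=W(x,v)+\frac1L\big(A^{\mathsf T}A-\nabla L\nabla L^{\mathsf T}\big).\tag{14}$$

### E.2 Upper bound

Take $y_0=0$, $\varepsilon$ small and $t_0=(\varepsilon/K)^2$. Since $F(0)=0$, we have $L\le\varepsilon$ when $\|x\|^2=t_0$. Approximating $\ell(t)+2\varepsilon(1+t)$ in $C^1$, choose a smooth $\ell_+$ on $[t_0,1]$ with
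$$\ell+\varepsilon\le\ell_+\le\ell+5\varepsilon,\qquad\ell_+'\ge\ell'+\varepsilon .$$
Define
$$f(x)=L(x)-\ell_+(\|x\|^2),\qquad\Omega=\{x:\ t_0<\|x\|^2<1,\ f(x)>0\}.$$

On $\Omega$ we have $L>\ell(t)$, so (14) gives
$$\nabla^2f\preceq W+\frac{A^{\mathsf T}A}{\ell(t)}-2\ell_+'(t)I-4\ell_+''(t)xx^{\mathsf T}.$$
By (13), $\lambda_{n-3}(W+A^{\mathsf T}A/\ell)\le2\ell'+\varepsilon<2\ell_+'$. Thus, at each point of $\Omega$, $\nabla^2f$ is negative definite on a subspace of codimension at most $n-3$.

Consider on $\Omega$ the function
$$\Psi(x)=-\log f(x)-\log(1-\|x\|^2).$$
Its sublevel sets are compact, because $f$ is bounded and is negative on $\|x\|^2=t_0$. Its Hessian dominates $-\nabla^2f/f$, so it has at most $n-3$ nonpositive eigenvalues. Adding a generic linear function makes $\Psi$ a Morse function and preserves both properties.

A manifold carrying a Morse function with compact sublevel sets is homotopy equivalent to a CW complex with one $j$-cell for each critical point of index $j$ [Mil63, Theorem 3.5]. So $\Omega$ has the homotopy type of a complex of dimension at most $n-3$. Consequently $F/\|F\|:\Omega\to\mathbb S^{n-1}$ is null-homotopic.

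Put $\Lambda=\ell(1)+6\varepsilon$ and $X=\{x\in\mathbb S^{d-1}:L(x)\ge\Lambda\}$. For $s<1$ close to one, $sX\subseteq\Omega$, and $F\ne0$ on the segments $[sx,x]$ with $x\in X$. So $F/\|F\|$ is null-homotopic on the closed set $X$. By Borsuk's homotopy extension theorem, it extends to a continuous map $\bar v:\mathbb S^{d-1}\to\mathbb S^{n-1}$. Define
$$y(x):=F(x)-\sqrt d\,\big((L(x)-\Lambda)\vee\varepsilon\big)\,\bar v(x).$$
Then $F-y$ never vanishes. Moreover $\|y\|\le\Lambda\sqrt d$ on $X$, and $\|y\|\le(\Lambda+\varepsilon)\sqrt d$ off $X$. Hence whp
$$\rho(F)\le(\ell(1)+7\varepsilon)\sqrt{d/n}.$$

### E.3 Lower bound

Fix $t_0\in(0,1)$ and $0<\varepsilon<\sqrt{\xi''(t_0)}/(2\theta_*)$. Take a deterministic $x_0$ with $\|x_0\|^2=t_0$, and put $y_0=F(x_0)$. Then $\|y_0\|\le K\sqrt{t_0d}$.

Almost surely $DF(x_0)$ has rank $n$ on $x_0^\perp$. By the submersion theorem, for small $\eta>0$ there is a smooth map $\phi_0:\mathbb S^{n-1}\to\sqrt{t_0}\,\mathbb S^{d-1}$ with
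$$F(\phi_0(u))-y_0=\eta\sqrt d\,u .$$
We also require $2\eta\le\min_{[t_0,1]}\ell_-$.

Let $\delta=(1-t_0)/N$ and $t_k=t_0+k\delta$. The integer $N$ is large and may depend on $F$, $\eta$ and $\varepsilon$. We construct Lipschitz maps $\phi_k:\mathbb S^{n-1}\to\sqrt{t_k}\,\mathbb S^{d-1}$, $k\le N$, with $L\circ\phi_k\ge\eta$.

*Step 1: a continuous ascent direction.* Suppose $\phi_k$ is given. At $x=\phi_k(u)$, write $\Gamma=\Gamma(t_k,L(x))$, let $P_x$ be the projector onto $x^\perp$, and set
$$B=\nabla^2L-\frac{\nabla L\nabla L^{\mathsf T}}{\varepsilon\delta},\qquad\Pi(u)=\big[P_x\big(B-(2\Gamma-2\varepsilon)I\big)P_x\big]_+ .$$
Here $[\cdot]_+$ is the positive part of a symmetric matrix. The map $u\mapsto\Pi(u)$ is Lipschitz.

By (14), $B\succeq W+A^{\mathsf T}A/(L\vee\ell_-(t_k))$ on $\nabla L^\perp$. By (13) with $j=n+2$, we have $B\succeq2\Gamma-\varepsilon$ on an $n$-dimensional subspace of $\{x,\nabla L\}^\perp$. So $\Pi(u)$ has at least $n$ eigenvalues that are $\ge\varepsilon$.

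Let $g\sim\mathsf N(0,I_d)$. For each $u$, $\mathbb P_g(\|\Pi(u)g\|\le s)\le(s/\varepsilon)^n$. Now keep $n,d,F$ fixed and let $s\to0$. The sphere $\mathbb S^{n-1}$ has an $s$-net of size $O(s^{-(n-1)})$. If $\|g\|\le T$ and $\Pi(\cdot)g$ has a zero, then $\|\Pi(u)g\|=O(s)$ at some point of the net. This has probability $O(s)$, for each fixed $T$.

So for almost every $g$, the field $\Pi(\cdot)g$ has no zero. Fix such a $g$ and put
$$w(u)=\frac{\Pi(u)g}{\|\Pi(u)g\|},\qquad\phi_{k+1}(u)=\phi_k(u)+\sqrt\delta\,w(u).$$
Then $w$ is Lipschitz, $w\perp x$ and $\langle w,Bw\rangle\ge2\Gamma-2\varepsilon$. In particular $\|\phi_{k+1}\|^2=t_{k+1}$.

*Step 2: the gain in one step.* Assume $K\sqrt\delta\le\eta/2$, so that $L\ge\eta/2$ along the step. The function $L$ is smooth on the compact set $\{\|x\|\le1,\ L\ge\eta/2\}$. So for large $N$ the second-order Taylor remainder is at most $\varepsilon\delta/2$, uniformly in $k$ and $u$. Apply the inequality $\sqrt\delta\,a+a^2/(2\varepsilon)\ge-\varepsilon\delta/2$ with $a=\langle\nabla L,w\rangle$. We get
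$$L(x+\sqrt\delta w)\ge L(x)+\frac\delta2\langle w,Bw\rangle-\varepsilon\delta\ge L(x)+\delta\big(\Gamma(t_k,L(x))-2\varepsilon\big).\tag{15}$$

If $L(x)\le\ell_-(t_k)$, then $L$ increases, by (12) and the choice of $\varepsilon$. Otherwise $L(x)\ge2\eta$. In both cases $L(\phi_{k+1}(u))\ge\eta$, and the construction continues.

*Step 3: comparison with the differential equation.* Fix $u$ and let $D_k=\ell(t_k)-L(\phi_k(u))$. Take $N$ large.

If $D_k\ge0$, then $\Gamma(t_k,L)\ge\Gamma(t_k,\ell(t_k))=\ell'(t_k)$, and (15) gives $D_{k+1}\le D_k+3\varepsilon\delta$. If $D_k<0$, then $D_{k+1}\le K\sqrt\delta+C\delta\le\varepsilon$. Since $D_0\le\ell(t_0)$,
$$\min_uL(\phi_N(u))\ge\ell(1)-\ell(t_0)-4\varepsilon .$$

*Step 4: degree.* The function $L$ stays positive along every step. So $(F-y_0)\circ\phi_N:\mathbb S^{n-1}\to\mathbb R^n\setminus\{0\}$ is homotopic to $(F-y_0)\circ\phi_0$ and has degree one.

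Let $y(\cdot)$ be continuous, with
$$\max_x\|y(x)\|<\big(\ell(1)-\ell(t_0)-4\varepsilon-K\sqrt{t_0}\big)\sqrt d .$$
The linear homotopy from $(F-y_0)\circ\phi_N$ to $(F-y)\circ\phi_N$ avoids the origin. So the latter map also has degree one.

On the other hand, $\phi_N:\mathbb S^{n-1}\to\mathbb S^{d-1}$ is null-homotopic, because $n<d$. If $F-y$ had no zero on $\mathbb S^{d-1}$, the degree would vanish. Therefore whp
$$\rho(F)\ge\big(\ell(1)-\ell(t_0)-4\varepsilon-K\sqrt{t_0}\big)\sqrt{d/n}.$$
Letting $\varepsilon\to0$ and then $t_0\to0$ completes the proof. ∎
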